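\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof via traces of the CLT for products of random singular matrices related to Hill's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under logarithmic moment conditions, Mariano and Panzo proved a central limit theorem (CLT) for products of i.i.d.\ singular $2\times2$ matrices arising from a random Hill's equation. They also gave a formula for the variance $\sigma^2$ and listed all the distributions for which it vanishes. We give a short proof of their full theorem from one identity: for a product of $k\geq3$ of these matrices, the logarithm of the absolute value of the trace has variance exactly $k\sigma^2$. Taking $k$ large reduces the CLT to the classical one for i.i.d.\ sums, and taking $k=3$ reduces the nondegeneracy condition to a quadratic equation. No result on $m$-dependent sequences is used.
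\end{abstract}

\noindent\textbf{Keywords:} products of random matrices; Lyapunov exponent; central limit theorem; Hill's equation; trace.

\smallskip
\noindent\textbf{AMS MSC 2010:} Primary 37H15, 60B20, 60F05; Secondary 34F05.

\section{Introduction}

\subsection{Random Hill's equation}

Let $\{x_j\}_{j\geq1}$ be i.i.d.\ random variables with values in $\R\setminus\{0\}$. This paper is about the singular matrices
\begin{equation}\label{eq:Y}
Y_j=\begin{bmatrix}1&x_j\\ \frac{1}{x_j}&1\end{bmatrix}
\end{equation}
and their products $S_n=Y_n\cdots Y_2Y_1$.

The model comes from work of Adams, Bloch, and Lagarias \cite{AB,ABL} on a Hill's equation whose parameters are resampled in every period. There the solution is carried across the $j$th period by the matrix
\[
\begin{bmatrix}h_j&(h_j^2-1)/g_j\\ g_j&h_j\end{bmatrix},
\]
where $h_j$ and $g_j$ are the terminal value and derivative of a principal solution. When $|h_j|$ is large, one replaces $h_j^2-1$ by $h_j^2$ and obtains $h_jY_j$ with $x_j=h_j/g_j$. The differential equation serves only as motivation and plays no further role here.

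\subsection{Lyapunov exponent for products of random matrices}

The exponential growth rate of $S_n$ is measured by the \emph{Lyapunov exponent}
\begin{equation}\label{eq:lambda_def}
\lambda=\lim_{n\to\infty}\frac1n\,\E\big[\log\|S_n\|\big],
\end{equation}
where $\|\cdot\|$ is any matrix norm and $\log0=-\infty$. Furstenberg and Kesten \cite{FK} showed that $\lambda$ is also the almost sure limit of $\frac1n\log\|S_n\|$ when $\E[\log^+\|Y_1\|]<\infty$.

For the matrices \eqref{eq:Y} with logarithmic moments, $\lambda$ was computed in \cite{ABL} when the sign of $x_j$ is independent of its modulus. Mariano and Panzo \cite{MP} removed the independence assumption. Altschuler and Parrilo \cite{AP} gave a formula of the same kind for finite families of rank one matrices. These computations rest on the collapse of a product of rank one matrices into a product of scalars, which is our starting point as well.

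\subsection{CLT for products of random matrices}

The CLTs of Tutubalin \cite{Tutubalin}, Le Page \cite{LePage}, and Benoist and Quint \cite{BQ} concern invertible matrices and do not cover \eqref{eq:Y}. The CLT for this model, stated as Theorem \ref{thm:main} below, is due to Mariano and Panzo \cite{MP}. They obtain the Gaussian limit from Diananda's CLT for $m$-dependent sequences \cite{Diananda}.

Most of the work in their proof goes into deciding when $\sigma^2=0$. A theorem of Janson \cite{Janson} first shows that the centered summands must have the form $g(x_{j+1})-g(x_j)$ for some measurable $g$. Distributions without atoms are then excluded by means of a quartic equation, and distributions with an atom are confined to three points, whose subsets are examined in turn. The converse is a separate term by term computation for binary distributions. Benson, Gould, Mariano, Newcombe, and Vaidman \cite{BGMNV} later extended the CLT to singular $2\times2$ matrices with nonzero upper left entry and suitable logarithmic moments, again using theorems of Diananda and Janson.

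We replace these steps by the identity
\begin{equation}\label{eq:key}
\Var\big(\log|\tr S_k|\big)=k\sigma^2,\qquad k\geq3,
\end{equation}
which holds under the hypotheses of Theorem \ref{thm:main}. The reason is that $\log\|S_k\|$ is a sum along a path, up to boundary terms, whereas $\log|\tr S_k|$ is the same sum along a cycle, which has no boundary. By \eqref{eq:key}, the variance vanishes exactly when the explicit continuous function $|\tr S_3|$ of $(x_1,x_2,x_3)$ is almost surely constant. There is no unknown measurable function to control, so atoms need no special treatment, and both directions of the nondegeneracy condition follow together.

The ideas behind this argument have precedents. Approximating a dependent sum by independent blocks is Bernstein's method, used for $m$-dependent sequences by Hoeffding and Robbins \cite{HR}. Holmgren and Janson \cite{HJ} use cyclic sums to avoid boundary terms in variance computations for random trees. Detecting coboundaries by summing along closed orbits is familiar from the work of Liv\v{s}ic \cite{Livsic}. To our knowledge, \eqref{eq:key} has not previously been applied to the present problem.

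Section \ref{sec:main} contains the statements. Section \ref{sec:prelim} establishes the product form and \eqref{eq:key}, and Section \ref{sec:proofs} deduces the theorems. Two further uses of \eqref{eq:key} appear in Section \ref{sec:examples}.

\section{Main results}\label{sec:main}

We prove the following two theorems of \cite{MP}, with their original hypotheses.
\begin{enumerate}
\item Theorem \ref{thm:lyapunov} identifies the centering constant $\lambda$. It is included to keep the paper self-contained.
\item Theorem \ref{thm:main} consists of the CLT, the variance formula, and the nondegeneracy condition. Its proof is the contribution of this paper.
\end{enumerate}

\begin{thm}\label{thm:lyapunov}
Let $\{x_j\}_{j\geq1}$ be i.i.d.\ with values in $\R\setminus\{0\}$, let $Y_j$ be given by \eqref{eq:Y}, and assume that
\begin{equation}\label{eq:moment1}
\E\big[\log(1+|x_1|)\big]<\infty\quad\text{and}\quad\E\left[\log\left(1+\frac1{|x_1|}\right)\right]<\infty.
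\end{equation}
Then
\[
\lambda=\E\left[\log\left|1+\frac{x_2}{x_1}\right|\right]\in[-\infty,\infty),
\]
and $\frac1n\log\|S_n\|\to\lambda$ almost surely.
\end{thm}

\begin{thm}\label{thm:main}
In addition to the hypotheses of Theorem \ref{thm:lyapunov}, assume that
\begin{equation}\label{eq:moment2}
\E\left[\left(\log\left|1+\frac{x_2}{x_1}\right|\right)^2\right]<\infty.
\end{equation}
Then $\frac1{\sqrt n}(\log\|S_n\|-n\lambda)$ converges in law to $N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=\E\left[\left(\log\left|1+\frac{x_2}{x_1}\right|\right)^2\right]
+2\,\E\left[\log\left|1+\frac{x_2}{x_1}\right|\log\left|1+\frac{x_3}{x_2}\right|\right]-3\lambda^2.
\end{equation}
Furthermore, $\sigma^2=0$ if and only if one of the following holds for some $a\neq0$ and $0<p<1$:
\begin{enumerate}[label=\emph{\roman*.}]
\item $\Prob(x_1=a)=1$;
\item $\Prob(x_1=a)=p$ and $\Prob\big(x_1=(-3-2\sqrt2)a\big)=1-p$;
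\item $\Prob(x_1=a)=p$ and $\Prob\big(x_1=(-3+2\sqrt2)a\big)=1-p$.
\end{enumerate}
\end{thm}

\begin{rem}
The proof also puts \eqref{eq:sigma} in the symmetric form
\[
\sigma^2=\frac13\Var\left(\log\left|\frac{(x_1+x_2)(x_2+x_3)(x_3+x_1)}{x_1x_2x_3}\right|\right).
\]
\end{rem}

\begin{rem}
A change of norm alters $\log\|S_n\|$ by a bounded amount, which affects neither theorem. We use the Hilbert--Schmidt norm from now on.
\end{rem}

\section{Preliminary results}\label{sec:prelim}

\subsection{On sums of independent random variables}

We use two classical theorems about an i.i.d.\ sequence $\{Z_j\}_{j\geq1}$; see \cite[Chapters 2 and 3]{Durrett}. The strong law says that if $\E[\max\{Z_1,0\}]<\infty$, then $\frac1m\sum_{j=1}^mZ_j\to\E[Z_1]\in[-\infty,\infty)$ almost surely. (The case of mean $-\infty$ follows by applying the integrable case to $\max\{Z_j,-M\}$ and letting $M\to\infty$.) The CLT says that if $Z_1$ has mean $0$ and finite variance, then $\frac1{\sqrt m}\sum_{j=1}^mZ_j$ converges in law to $N(0,\Var Z_1)$, where $N(0,0)$ is the point mass at $0$. We also use L\'evy's theorem that random variables converge in law to a given limit if and only if their characteristic functions converge pointwise to that of the limit.

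\subsection{Product form}

For $x,y\neq0$, put
\[
f(x,y)=\log\left|1+\frac yx\right|.
\]
Let $u_j=(1,1/x_j)^{\mathsf T}$ and $v_j=(1,x_j)^{\mathsf T}$, and write $|\cdot|$ for Euclidean length. The first formula below appears in \cite{MP}.

\begin{lem}\label{lem:product}
For all $n\geq1$,
\begin{align}
\log\|S_n\|&=\sum_{j=1}^{n-1}f(x_j,x_{j+1})+\log|u_n|+\log|v_1|,\label{eq:path}\\
\log|\tr S_n|&=\sum_{j=1}^{n-1}f(x_j,x_{j+1})+f(x_n,x_1).\label{eq:cycle}
\end{align}
\end{lem}

\begin{proof}
Since $Y_j=u_jv_j^{\mathsf T}$, associativity gives
\[
S_n=(v_n^{\mathsf T}u_{n-1})\cdots(v_2^{\mathsf T}u_1)\;u_nv_1^{\mathsf T}.
\]
The matrix $u_nv_1^{\mathsf T}$ has norm $|u_n||v_1|$ and trace $v_1^{\mathsf T}u_n$. Both formulas now follow from $v_j^{\mathsf T}u_i=1+x_j/x_i$.
\end{proof}

The boundary terms in \eqref{eq:path} satisfy $0\leq\log|u_n|\leq\log(1+1/|x_n|)$ and $0\leq\log|v_1|\leq\log(1+|x_1|)$. Under \eqref{eq:moment1}, their sum therefore has a finite mean $\beta$, which does not depend on $n$.

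\subsection{Variance of the trace}

Assume \eqref{eq:moment2}. For $i\neq j$, define
\[
A_{i,j}=f(x_i,x_j)-\E[f(x_1,x_2)].
\]
These variables have mean $0$ and a common finite variance $s^2$.

\begin{lem}\label{lem:trace}
Assume \eqref{eq:moment2} and set $\sigma^2=s^2+2\,\E[A_{1,2}A_{2,3}]$. For every $k\geq3$, the random variable $\log|\tr S_k|$ has mean $k\,\E[f(x_1,x_2)]$ and variance $k\sigma^2$.
\end{lem}

\begin{proof}
The mean is read off from \eqref{eq:cycle}, and the centered variable is
\[
A_{1,2}+A_{2,3}+\cdots+A_{k-1,k}+A_{k,1}.
\]
Its terms correspond to the edges of a cycle of length $k$. Disjoint edges give independent terms. Since $k\geq3$, there are exactly $k$ pairs of adjacent edges, and each gives terms $A_{i,j},A_{j,l}$ with $i,j,l$ distinct. Such a pair has covariance $\E[A_{1,2}A_{2,3}]$. Hence the variance is $ks^2+2k\,\E[A_{1,2}A_{2,3}]$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

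\subsection{Proof of Theorem \ref{thm:lyapunov}}

\begin{proof}
The bound $f(x_1,x_2)\leq\log(1+1/|x_1|)+\log(1+|x_2|)$ and \eqref{eq:moment1} show that the positive part of $f(x_1,x_2)$ is integrable. Taking expectations in \eqref{eq:path} gives $\E[\log\|S_n\|]=(n-1)\E[f(x_1,x_2)]+\beta$ for $n\geq2$, so $\lambda=\E[f(x_1,x_2)]<\infty$.

The terms $f(x_j,x_{j+1})$ with $j$ odd are i.i.d., as are those with $j$ even. Applying the strong law to each family gives $\frac1n\sum_{j=1}^{n-1}f(x_j,x_{j+1})\to\lambda$ almost surely. Also $\sum_n\Prob(\log|u_n|>\varepsilon n)\leq\beta/\varepsilon$ for every $\varepsilon>0$, so $\frac1n\log|u_n|\to0$ almost surely by the Borel--Cantelli lemma. Dividing \eqref{eq:path} by $n$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Theorem \ref{thm:lyapunov} and \eqref{eq:moment2}, $\lambda=\E[f(x_1,x_2)]$ is finite. Expanding $s^2+2\,\E[A_{1,2}A_{2,3}]$ shows that the constant $\sigma^2$ of Lemma \ref{lem:trace} is the one in \eqref{eq:sigma}.

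Fix $k\geq3$, cut the product into blocks of length $k$, and put
\[
W_r=\log\big|\tr(Y_{rk}\cdots Y_{(r-1)k+1})\big|-k\lambda,\qquad r\geq1.
\]
By Lemma \ref{lem:trace}, the $W_r$ are i.i.d.\ with mean $0$ and variance $k\sigma^2$. Let $m=\lfloor(n-1)/k\rfloor$. Since $m/n\to1/k$, the classical CLT shows that $\frac1{\sqrt n}\sum_{r=1}^mW_r$ converges in law to $N(0,\sigma^2)$.

By Lemma \ref{lem:product}, the error $D_n=\log\|S_n\|-n\lambda-\sum_{r=1}^mW_r$ equals
\[
\sum_{r=1}^mA_{rk,\,rk+1}-\sum_{r=1}^mA_{rk,\,(r-1)k+1}+\sum_{j=mk+1}^{n-1}A_{j,j+1}+\log|u_n|+\log|v_1|-\lambda.
\]
Each of the first two sums has $m$ independent centered terms, so it has $L^2$ norm $s\sqrt m$. The third has fewer than $k$ terms. Therefore
\[
\E|D_n|\leq2s\sqrt{n/k}+ks+\beta+|\lambda|.
\]
Using $|e^{\mathrm ia}-e^{\mathrm ib}|\leq|a-b|$, we conclude that for every $t\in\R$,
\[
\limsup_{n\to\infty}\left|\E\left[e^{\mathrm it(\log\|S_n\|-n\lambda)/\sqrt n}\right]-e^{-\sigma^2t^2/2}\right|
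\leq\limsup_{n\to\infty}\frac{|t|\,\E|D_n|}{\sqrt n}\leq\frac{2s|t|}{\sqrt k}.
\]
The left side does not depend on $k$, so it is $0$, and L\'evy's theorem gives the CLT. The last assertion of the theorem is Lemma \ref{lem:degenerate}.
\end{proof}

\begin{lem}\label{lem:degenerate}
Under the hypotheses of Theorem \ref{thm:main}, $\sigma^2=0$ if and only if one of \emph{i.}--\emph{iii.} holds.
\end{lem}

\begin{proof}
By \eqref{eq:cycle}, we have $|\tr S_3|=\tau(x_1,x_2,x_3)$, where
\[
\tau(x,y,z)=\left|\frac{(x+y)(y+z)(z+x)}{xyz}\right|.
\]
This function is symmetric and continuous on $(\R\setminus\{0\})^3$, and
\begin{equation}\label{eq:tau}
\tau(x,x,x)=8,\qquad\tau(x,x,y)=\frac{2(x+y)^2}{|xy|}.
\end{equation}
Let $K$ be the support of the law of $x_1$ in $\R\setminus\{0\}$. Then $(x_1,x_2,x_3)$ lies in $K^3$ almost surely, and by independence it falls in any neighborhood of any point of $K^3$ with positive probability. By continuity, $\tau(x_1,x_2,x_3)$ is almost surely constant if and only if $\tau$ is constant on $K^3$. Lemma \ref{lem:trace} with $k=3$ and the first identity in \eqref{eq:tau} thus give
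\[
\sigma^2=0\quad\Longleftrightarrow\quad\tau=8\text{ on }K^3.
\]

If $\tau=8$ on $K^3$, then \eqref{eq:tau} yields
\begin{equation}\label{eq:quadratic}
(x+y)^2=4|xy|\quad\text{for all }x,y\in K.
\end{equation}
For $xy>0$ this equation says that $x=y$, so $K$ has at most one point of each sign. For $xy<0$ it says that $x^2+6xy+y^2=0$, that is, $y/x=-3\pm2\sqrt2$. Hence one of i.--iii.\ holds.

Conversely, in each of these cases $K$ satisfies \eqref{eq:quadratic} and has at most two points. Every triple in $K^3$ then has a repeated entry, so $\tau=8$ on $K^3$ by symmetry and \eqref{eq:tau}.
\end{proof}

\section{Examples}\label{sec:examples}

The examples below are not needed for the proofs. The first recovers the formulas for binary distributions from \cite{MP}.

\begin{example}\emph{Binary distribution}\\
Let $x_1$ equal $a$ with probability $p$ and $b$ with probability $1-p$, where $a,b\neq0$ and $a\neq\pm b$. Put $L=\log\frac{(a+b)^2}{4|ab|}$. By \eqref{eq:tau}, $\log|\tr S_3|$ equals $\log8$ if $x_1=x_2=x_3$ and $\log8+L$ otherwise. The second event has probability $3p(1-p)$, so Lemma \ref{lem:trace} gives
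\[
\lambda=\log2+p(1-p)L,\qquad\sigma^2=p(1-p)\big(1-3p(1-p)\big)L^2.
\]
\end{example}

\begin{example}\emph{Other singular matrices}\\
The matrices of \cite[Theorem 1.1]{BGMNV} are $Y_j=u_jv_j^{\mathsf T}$ with $u_j=(a_j,c_j)^{\mathsf T}$ and $v_j=(1,b_j/a_j)^{\mathsf T}$, where the triples $(a_j,b_j,c_j)$ are i.i.d.\ and $a_j\neq0$. Assume the moment conditions of that theorem, which include $\log|v_2^{\mathsf T}u_1|\in L^2$. The proofs of Lemmas \ref{lem:product} and \ref{lem:trace} apply with $\log|v_j^{\mathsf T}u_i|$ in place of $f(x_i,x_j)$. They show that the variance given there equals $\frac13\Var(\log|\tr S_3|)$. By the continuity argument in Lemma \ref{lem:degenerate}, it vanishes if and only if $|\tr(MM'M'')|$ is the same for all matrices $M,M',M''$ in the support of the law of $Y_1$.
\end{example}

\end{document}
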